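# Data pruning with learned scores: no free lunch at any compression level

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based pruning ranks the training examples and keeps a fraction $r$ of them. Ayed and Hayou (2023) proved that, for a fixed score and small enough $r$, some distribution prevents the excess risk from vanishing. In practice the score is computed by a teacher that has been trained on the data. In this work, we prove No Free Lunch theorems for such learned scores, at every compression level. We reduce the worst-case excess risk exactly to a selection problem on finitely supported distributions. It follows that a teacher with $P$ parameters, however it is trained, can cause a constant excess risk for a ReLU student of width $O(P)$. With an analytic activation, a student with one hidden neuron defeats teachers of any given size. For strongly convex students we obtain matching upper and lower bounds. For fixed scores, we extend the original theorem to every $r<1$, under a necessary and sufficient hypothesis.

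## 1 Introduction

Data pruning lowers the cost of training by discarding part of the training set. The most common methods give each example a score, such as a predictive entropy (Coleman et al., 2020) or a gradient norm (Paul et al., 2021), and keep the examples that rank first. Following Ayed and Hayou (2023), we call them score-based pruning algorithms (SBPA), and we call the retained fraction $r$ the compression level. These methods often do worse than a uniformly random subset (Guo et al., 2022).

Ayed and Hayou explained this through a No Free Lunch theorem. Given a continuous score with negligible level sets, and a small enough $r$, they construct a distribution on which the excess risk of the pruned model does not tend to zero.

The theorem leaves two ways out. One can keep more data, since $r$ has to be small. One can also let the score adapt to the data, since the distribution is built after the score is known. The second option is the usual practice: the score comes from a *teacher* network, and a new distribution produces a new teacher. We show that neither option protects a neural network *student*, even if the teacher's weights are chosen with full knowledge of the distribution.

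### 1.1 Connection to neural scaling laws

Sorscher et al. (2022) showed that a good score can make the error decay faster than a power of the number $m$ of retained examples. Our results show that in the worst case the decay stops, at a level set by the teacher. Consider a strongly convex student with $d$ parameters and a teacher with $P\le d/2$ parameters. Random pruning has excess risk $O(1/m)$, whereas the learned score has a floor of order at least $(1-r)^2/P$. For $r\le1/2$, an unlimited supply of selected examples is then worth only $O(P)$ random ones.

### 1.2 Contributions

- We define the *capacity* of a pruning algorithm, which is at most $P+1$ for a teacher with $P$ parameters. We give an exact formula for the best worst-case excess risk at each capacity and compression level (Theorem 1).
- We prove No Free Lunch theorems for learned scores with ReLU students (Theorem 2) and analytic students (Theorem 3). For any prescribed $r_0<1$, a single distribution works for all budgets $1\le m\le r_0n$, where $n$ is the sample size, and for all empirical risk minimizers.
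- For fixed scores and general models, we strengthen Theorem 3 of Ayed and Hayou (2023). We remove the restriction to small $r$ and the continuity of the score, and we weaken their hypothesis to a necessary one (Theorem 4).
- For strongly convex students we determine the worst-case excess risk up to constants. It vanishes exactly when the capacity exceeds the dimension (Theorem 5).

## 2 Learning from pruned data

### 2.1 Setup

The data space is $\mathcal D=\mathcal X\times\mathcal Y$, with $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ compact. Let $\lambda$ be the product of Lebesgue measure on $\mathcal X$ with counting measure on a finite $\mathcal Y$ (classification), or with Lebesgue measure on $\mathcal Y$ (regression). We assume that nonempty relatively open subsets of $\mathcal D$ have positive measure. The set $\mathcal P$ of *generating processes* consists of the probability measures with a density with respect to $\lambda$.

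The student has a compact parameter space $\mathcal W\subset\mathbb R^d$ and a continuous loss $f:\mathcal D\times\mathcal W\to\mathbb R$, for instance $f((x,y),w)=\ell(y_{out}(x;w),y)$. For a probability measure $\nu$ and a tolerance $\eta\ge0$, put
$$\mathcal L_\nu(w)=\int f(z,w)\,\nu(dz),\qquad \mathcal W^\eta(\nu)=\{w:\mathcal L_\nu(w)\le\min\mathcal L_\nu+\eta\}.$$
The performance gap caused by training on $\nu$ and testing on $\mu$ is
$$\operatorname{gap}^\eta(\mu,\nu)=\min_{w\in\mathcal W^\eta(\nu)}\mathcal L_\mu(w)-\min_{w\in\mathcal W}\mathcal L_\mu(w).$$
We write $\operatorname{gap}$ for $\operatorname{gap}^0$. A lower bound on the gap applies to every minimizer of the training loss, whatever the tie-breaking rule.

**Notation.** We identify a finite set with its uniform measure. We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. The probability simplex in $\mathbb R^N$ is $\Delta_N$, and $B(z,\eta)$ is the open ball in $\mathcal D$.

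### 2.2 Validity and uniform failure

Let $\mathcal D_n$ consist of $n$ independent draws from $\mu\in\mathcal P$. For each budget $m\in[n]$, a pruning algorithm returns a subset $S_{n,m}\subset\mathcal D_n$ of size $m$. Level $r$ corresponds to $m=\lceil rn\rceil$. The algorithm is *valid* at that level if the excess risk of the trained student tends to zero almost surely. Random pruning is always valid.

Theorem 3 of Ayed and Hayou (2023) assumes that two examples satisfy
$$\operatorname{argmin}_w f(z_1,w)\cap\operatorname{argmin}_w f(z_2,w)=\emptyset.\tag{H1}$$
For a fixed continuous score with $\lambda$-null level sets, it gives non-validity below *some* level $r_0>0$. The distribution constructed in their proof depends on $r$. We will establish the following stronger property, for *every* $r_0<1$.

**Definition 1 (Uniform failure).** An algorithm *fails by $c>0$ up to level $r_0$* if there is one $\mu\in\mathcal P$ such that
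$$\liminf_{n\to\infty}\ \min_{1\le m\le\lceil r_0n\rceil}\operatorname{gap}(\mu,S_{n,m})\ge c\qquad\text{a.s.}$$

This excludes validity at all $r\le r_0$. It also covers budgets $m=o(n)$, including bounded ones.

## 3 Learned scores and their limitations

### 3.1 Capacity of a pruning algorithm

For a class $\mathcal S$ of subsets of $\mathcal D$, let $\Pi_{\mathcal S}(n)=\max_{|Z|=n}|\{Z\cap A:A\in\mathcal S\}|$ be its shatter function. Throughout, $k\ge1$ is an integer.

**Definition 2 (Capacity).** An algorithm has *capacity at most $k$* if there is a countable class $\mathcal S$ of Borel sets with $\Pi_{\mathcal S}(n)=O(n^k)$ and the following property. For every $\mu\in\mathcal P$, almost surely, each $S_{n,m}$ equals $\mathcal D_n\cap A$ for some $A\in\mathcal S$.

Only the class is fixed in advance. The set $A$ may depend on the whole sample, on the budget, on random seeds, and on $\mu$ itself.

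**Proposition 1 (Capacity of a learned score).** *Suppose an algorithm chooses $\theta\in\Theta\subset\mathbb R^P$ in any way and keeps the $m$ examples with the lowest score $g_\theta$, with no tie at the cutoff. Assume that $(z,\theta)\mapsto g_\theta(z)$ is the restriction of a function definable in an o-minimal expansion of the real field. Assume also that $\Theta$ is countable or that every $g_\theta$ is continuous. Then the capacity is at most $P+1$.*

The definability condition holds for any function computed with a bounded number of arithmetic operations, comparisons, exponentials and logarithms (Wilkie, 1996). It therefore covers the entropy, loss and gradient-norm scores of ReLU, sigmoid and softmax networks of any depth, and of finite ensembles of them. Discontinuous scores are allowed when the weights are rational.

### 3.2 The worst-case gap

A *template* is a measure $\pi=\sum_{i=1}^Np_i\delta_{z_i}$, given by points $z_i\in\mathcal D$ and weights $p\in\Delta_N$ with all $p_i>0$. For $q\in\Delta_N$, write $\pi_q=\sum_iq_i\delta_{z_i}$. Given $r\in[0,1]$, call an index $i$ *fractional* if $q_i>0$ and $rq_i<p_i$. Define
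$$Q_k(p,r)=\{q\in\Delta_N:\ rq_i\le p_i\text{ for all }i,\text{ and at most }k\text{ indices are fractional}\}.$$
This set describes the ways to retain mass $r$ when all but $k$ atoms must be kept whole or dropped whole. For $r=0$ it consists of the vectors with at most $k$ nonzero entries. Put
$$\Phi_k(r)=\sup_{\pi}\ \min_{q\in Q_k(p,r)}\operatorname{gap}(\pi,\pi_q).$$

We compare this with the best guarantee that an algorithm can offer. Let $\Gamma_k^\eta(r)$ be the infimum of all $\gamma$ for which some algorithm of capacity at most $k$ satisfies
$$\limsup_{n\to\infty}\operatorname{gap}^\eta(\mu,S_{n,\lceil rn\rceil})\le\gamma\quad\text{a.s., for every }\mu\in\mathcal P.$$

**Theorem 1 (Exact worst-case gap).**

*(a) Let $\pi$ be a template with $N$ atoms and let $I\subset[0,1]$ be closed and nonempty. Suppose that $\operatorname{gap}(\pi,\pi_q)>\gamma$ for all $r\in I$ and $q\in Q_k(p,r)$. Then there is $\eta>0$ with the following property. For every algorithm of capacity at most $k$ there is $\mu\in\mathcal P$ such that, for every $n$, with probability at least $1-2Ne^{-2\eta^2n}$,*
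$$\operatorname{gap}^\eta(\mu,S_{n,m})>\gamma\quad\text{for all }m\in[n]\text{ with }\operatorname{dist}(m/n,I)\le\eta.$$

*(b) For every $r\in(0,1)$,*
$$\lim_{\eta\downarrow0}\Gamma^\eta_k(r)=\Phi_k(r)\le\Gamma_k^0(r).$$
*If every $\mathcal L_\nu$ has a unique minimizer, then $\Gamma^0_k(r)=\Phi_k(r)$.*

For (a), we replace each atom by a small cell. The cells are chosen so that no set available to the algorithm cuts more than $k$ of them. This develops the two-cluster construction of Ayed and Hayou. Part (b) shows that the reduction loses nothing, and its upper bound uses an algorithm that sees only the sample.

**Corollary 1.** *Suppose a template satisfies $\mathcal W^0(\pi)\cap\mathcal W^0(\pi_q)=\emptyset$ for all $r\in[0,r_0]$ and $q\in Q_k(p,r)$. Then there is $c>0$ such that every algorithm of capacity at most $k$ fails by $c$ up to level $r_0$.*

### 3.3 Applications: neural networks

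In this subsection $\mathcal X$ contains the segment $\{te_1:0\le t\le1\}$ and $\mathcal Y$ contains $\pm1$. The student $h_w$ is a fully connected network with an affine scalar output, whose weights and biases range over $[-R,R]$. For $y=\pm1$ the loss is $f((x,y),w)=\varphi(yh_w(x))$.

**Theorem 2 (ReLU students).** *Let $r_0\in(0,1)$, $\varepsilon=1-r_0$ and $M=\lceil4(k+2)/\varepsilon\rceil$. Consider the logistic loss $\varphi(t)=\log(1+e^{-t})$ and one hidden layer of $K$ ReLU neurons, where*
$$R\ge1,\qquad K\ge3000M/\varepsilon^2,\qquad KR^2\ge8M^2.$$
*Then every algorithm of capacity at most $k$ fails by $\varepsilon^2/3000$ up to level $r_0$.*

For fixed $r_0$, a teacher with $P$ parameters is thus defeated by a student of width $O(P)$ with $R=O(\sqrt P)$, and by every wider student. The gap does not decrease with $P$. With an analytic activation, no relation between the two sizes is needed.

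**Theorem 3 (Analytic students).** *Let the activation $\sigma$ be real-analytic on $\mathbb R$ and not a polynomial. Let $\varphi\in C^2(\mathbb R)$ satisfy $\varphi''>0$ and $\varphi'(0)\ne0$. Fix any $R>0$ and any architecture with at least one hidden layer. For every $k$ and every $r_0\in(0,1)$, there is $c>0$ such that every algorithm of capacity at most $k$ fails by $c$ up to level $r_0$.*

The assumptions cover sigmoid, tanh, softplus, SiLU and GELU activations, with the logistic, exponential or square loss. In particular, no teacher architecture covered by Proposition 1 is valid on all distributions for a student with one tanh neuron, even when it discards only $1\%$ of the data.

### 3.4 General problems

For a fixed score, no structure on the student is required.

**Theorem 4 (Fixed scores).** *Suppose that*
$$\bigcap_{z\in\mathcal D}\operatorname{argmin}_wf(z,w)=\emptyset.\tag{H0}$$
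*For every $r_0\in(0,1)$ there is $c>0$ such that every SBPA with a fixed Borel score whose level sets are $\lambda$-null fails by $c$ up to level $r_0$. If (H0) does not hold, then $\operatorname{gap}(\mu,\nu)=0$ for all $\mu$ and $\nu$.*

Since (H1) implies (H0), this contains Theorem 3 of Ayed and Hayou (2023). The constant $c$ does not depend on the score.

## 4 Closing the gap in convex problems

Convexity allows enough capacity to remove the obstruction. Assume that $\mathcal W$ is convex and that:

1. Each $f(z,\cdot)$ is $\alpha$-strongly convex, with a $\beta$-Lipschitz gradient of norm at most $G$.
2. The minimizer of each $\mathcal L_\nu$ is interior to $\mathcal W$.
3. For some $w_0\in\mathcal W$ and $b>0$, every vector of norm $b$ equals $\nabla_wf(z,w_0)$ for some $z$.

An example is logistic regression on the unit ball with penalty $\|w\|^2/2$ and $\mathcal W=\{\|w\|\le2\}$. There $\alpha=1$, $\beta=5/4$, $G=3$ and $b=1/2$ in every dimension.

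**Theorem 5 (Scaling law in the capacity).** *Under these assumptions, for all $k,d\ge1$ and $r\in(0,1)$,*
$$\frac{\alpha b^2}{8\beta^2}\,\Lambda\le\Gamma^0_k(r)\le\frac{8\beta G^2}{\alpha^2}\,\Lambda,\qquad\Lambda=(1-r)^2\Big(\frac1k-\frac1{d+1}\Big)_+.$$

By Proposition 1, a teacher with fewer parameters than the student has a positive worst-case gap at every compression level. At capacity $d+1$, the worst-case gap can be made arbitrarily small. Theorem 3 shows that analytic networks have no such threshold.

## 5 Related work

### 5.1 Score-based selection

The closest work is Ayed and Hayou (2023). We take from it the framework and the idea of separating the minimizers of the pruned and original losses. Their Theorems 1 and 2 fix both the distribution and the score, and then choose a large enough student. Those results have a different order of quantifiers and are not subsumed by ours.

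Sorscher et al. (2022), Kolossov et al. (2024) and Dohmatob et al. (2026) compute the asymptotic error of surrogate-guided selection, and identify regimes in which it helps. Cui and Lu (2026) allow the teacher to be trained on the data that it prunes. These works analyze specified statistical models, whereas we bound the worst case over distributions for every way of training the teacher.

### 5.2 Unrestricted selection

Hanneke et al. (2025) study the best small subset for an empirical risk minimizer. They show in particular that $d+1$ weighted examples preserve the minimizer of a strictly convex problem. Zhang (2026) and Liu and Wang (2026) sharpen their results for linear regression. Our set $Q_k(p,0)$ corresponds to weighted selection of $k$ examples, and the threshold in Theorem 5 has the same origin in Carathéodory's theorem. The algorithms considered here keep a number of examples that may grow linearly with $n$.

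Inane et al. (2026) prove a lower bound for all sample-based selectors when $r<1/3$. Their hard distributions change with $n$, and their bound applies to random pruning too. Ours stay fixed as $n$ grows, and random pruning is valid on them.

## 6 Discussion and limitations

### 6.1 Worst-case distributions

As in the original theorem, our distributions are concentrated near finitely many points. They depend on the family of scores, and they do not predict the gap on a given benchmark. We have not optimized the constants in Theorem 2, and the constant in Theorem 3 may be very small. Theorem 1 applies to deep ReLU students, but we have not bounded $\Phi_k$ from below for them.

### 6.2 Randomization and computation

Random pruning and the calibration protocol of Ayed and Hayou have no finite capacity. Our results support such randomization, because improving the training of the teacher cannot replace it. The algorithm behind our upper bounds uses a fine partition of $\mathcal D$. It establishes sharpness and is not computationally efficient.

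## Appendix A. Proofs

### A.1 Proof of Proposition 1

In an o-minimal structure, a family of sets defined by one formula with $j$ parameters has shatter function $O(n^j)$ (Aschenbrenner et al., 2016, Theorem 1.1; they credit the o-minimal case to Karpinski–Macintyre, Wilkie and Johnson–Laskowski). The sets $\{g_\theta\le t\}$ are Borel and have $P+1$ parameters.

It remains to pass to a countable class. If $\Theta$ is countable, rational thresholds suffice, because there is no tie at the cutoff. If the scores are continuous, use rational thresholds and a countable subfamily that is dense in the uniform norm. A close enough approximation preserves the strict separation between retained and discarded points. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

We begin with two lemmas.

**Lemma 1.** *If $\mu_j\to\mu$ and $\nu_j\to\nu$ weakly, and $0\le\eta_j\to0$, then*
$$\liminf_j\operatorname{gap}^{\eta_j}(\mu_j,\nu_j)\ge\operatorname{gap}(\mu,\nu).$$
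*If $\mathcal W^0(\nu)$ is a singleton, the sequence converges to $\operatorname{gap}(\mu,\nu)$.*

**Proof.** Since $f$ is uniformly continuous, $\mathcal L_{\mu_j}\to\mathcal L_\mu$ and $\mathcal L_{\nu_j}\to\mathcal L_\nu$ uniformly on $\mathcal W$. Let $w_j$ attain $\operatorname{gap}^{\eta_j}(\mu_j,\nu_j)$. Along any subsequence with $w_j\to w$, we have $w\in\mathcal W^0(\nu)$, and the gaps tend to $\mathcal L_\mu(w)-\min\mathcal L_\mu$. Both claims follow by compactness of $\mathcal W$. ∎

Let $V_1,\dots,V_N$ be disjoint cells that cover the sample. The *profile* of a nonempty $S\subset\mathcal D_n$ is the triple $(\hat p,|S|/n,\hat q)$, where
$$\hat p_i=|\mathcal D_n\cap V_i|/n,\qquad\hat q_i=|S\cap V_i|/|S|.$$

**Lemma 2.** *Let $\pi$ be a template, and let $I\subset[0,1]$ and $\mathcal K\subset\Delta_N\times[0,1]\times\Delta_N$ be closed. Suppose that $\operatorname{gap}(\pi,\pi_q)>\gamma$ whenever $r\in I$ and $(p,r,q)\in\mathcal K$. Then there is $\eta>0$ with the following property.*

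*Take any disjoint Borel sets $V_i\subset B(z_i,\eta)$ of positive measure, and let $\mu=\sum_ip_i\lambda_{|V_i}/\lambda(V_i)$. With probability at least $1-2Ne^{-2\eta^2n}$, every $S\subset\mathcal D_n$ with profile in $\mathcal K$ and $\operatorname{dist}(|S|/n,I)\le\eta$ has $\operatorname{gap}^\eta(\mu,S)>\gamma$.*

**Proof.** By Hoeffding's inequality, $\|\hat p-p\|_\infty\le\eta$ with the stated probability. We show that, for some $\eta$, the conclusion holds for every sample in $\bigcup_iV_i$ that satisfies this inequality.

Otherwise there are counterexamples $(\mu_j,S_j)$ with $\eta_j\to0$. Along a subsequence, their profiles converge to some $(p,r,q)\in\mathcal K$ with $r\in I$. Then $\mu_j\to\pi$ and $S_j\to\pi_q$ weakly. Lemma 1 gives $\operatorname{gap}(\pi,\pi_q)\le\gamma$, a contradiction. ∎

**Proof of Theorem 1(a).** Let $\mathcal K=\{(p',r,q):q\in Q_k(p',r)\}$, where $p'$ may have zero entries. This set is closed, because being fractional is an open condition. Take $\eta$ from Lemma 2.

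Given an algorithm with class $\mathcal S$, Lemma 4 in Appendix B provides disjoint cells $V_i\subset B(z_i,\eta)$ such that each $A\in\mathcal S$ cuts at most $k$ of them. An index $i$ is fractional in the profile of $S=\mathcal D_n\cap A$ exactly when
$$0<|S\cap V_i|<|\mathcal D_n\cap V_i|.$$
This forces $A$ to cut $V_i$. So, almost surely, every output has its profile in $\mathcal K$, and Lemma 2 applies. ∎

For $I=[0,r_0]$ and $\gamma>0$, part (a), the inequality $\operatorname{gap}\ge\operatorname{gap}^\eta$ and the Borel–Cantelli lemma give failure by $\gamma$ up to level $r_0$.

**Proof of Corollary 1.** The set $\bigcup_{r\in[0,r_0]}Q_k(p,r)$ is compact. On it, $q\mapsto\operatorname{gap}(\pi,\pi_q)$ is positive, and it is lower semicontinuous by Lemma 1. Apply part (a) with any positive $\gamma$ below its minimum. ∎

**Proof of Theorem 1(b).** The quantity $\Gamma_k^\eta(r)$ is nonincreasing in $\eta$. Part (a) with $I=\{r\}$ therefore gives
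$$\Gamma^0_k(r)\ge\lim_{\eta\downarrow0}\Gamma^\eta_k(r)\ge\Phi_k(r).$$

For the converse, fix $0<3\xi\le\eta$. Partition $\mathcal D$ into Borel sets $C_1,\dots,C_N$, with points $z_i\in C_i$, such that $|f(z,w)-f(z_i,w)|\le\xi$ on $C_i\times\mathcal W$. Let $n_i=|\mathcal D_n\cap C_i|$. Form the template $\pi$ with weights $p_i=n_i/n$, omitting empty cells, and choose $q\in Q_k(p,r)$ with $\operatorname{gap}(\pi,\pi_q)\le\Phi_k(r)$.

Round each $rnq_i$ up or down to an integer $m_i$ so that $\sum_im_i=\lceil rn\rceil$. Then $m_i\le n_i$, and $m_i\in\{0,n_i\}$ unless $i$ is fractional. In each $C_i$, keep the $m_i$ points with the smallest first input coordinate, and call the resulting set $S$.

These coordinates are almost surely distinct. So $S$ is cut out by a union of whole cells and of at most $k$ cells truncated at a rational threshold. Such unions form a countable class with shatter function at most $3^N(n+1)^k$. The algorithm thus has capacity at most $k$.

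The law of large numbers for the $n_i$, and the bound $|m_i-rnq_i|\le1$, give almost surely
$$\|\mathcal L_\mu-\mathcal L_\pi\|_\infty\le\xi+o(1),\qquad\|\mathcal L_S-\mathcal L_{\pi_q}\|_\infty\le\xi+o(1).$$
For large $n$, a parameter attaining $\operatorname{gap}(\pi,\pi_q)$ therefore lies in $\mathcal W^\eta(S)$ and has excess risk at most $\Phi_k(r)+3\xi$ under $\mu$. Letting $\xi\to0$ gives $\Gamma_k^\eta(r)\le\Phi_k(r)$.

Finally, suppose that minimizers are unique. By Lemma 1 and weak compactness of the probability measures on $\mathcal D$,
$$\sup_{\mu,\nu}\big[\operatorname{gap}(\mu,\nu)-\operatorname{gap}^\eta(\mu,\nu)\big]\to0\quad\text{as }\eta\downarrow0.$$
Hence $\Gamma_k^0(r)\le\Phi_k(r)$. ∎

### A.3 Proof of Theorem 2

The template has alternating labels, so the optimal student must spread its neurons evenly over the atoms. We show that, after pruning, it spends them on the atoms that remain.

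Put $\rho=4M/(KR^2)$. For $i=0,\dots,M+1$, let $t_i=i\rho\in[0,1]$, $y_i=(-1)^i$ and $z_i=(t_ie_1,y_i)$. Take the weights
$$p=\frac1{4M}(1,3,4,\dots,4,3,1).$$
Write $\psi_w(t)=h_w(te_1)$, and let $\zeta_i=y_i\psi_w(t_i)$ be the margins.

A *ramp* is a function $s(t-a)_+$ or $s(a-t)_+$ with $|a|\le1$. It can be realized with $\lceil|s|/R^2\rceil$ neurons, and so can the constant function $s$.

**Step 1: a lower bound on the template loss.** The second differences of $(vt+b)_+$ on the grid are nonnegative, and they telescope to at most $|v|\rho$. Hence, for every $w$,
$$\sum_ip_i\zeta_i=\frac1{4M}\sum_{i=1}^M(\zeta_{i-1}+2\zeta_i+\zeta_{i+1})\le\frac1{4M}\sum_{i=1}^M\big|\psi_w(t_{i-1})-2\psi_w(t_i)+\psi_w(t_{i+1})\big|\le\frac{KR^2\rho}{4M}=1.$$
Let $\omega(u)=u^2/20$ on $[0,1]$ and $\omega(u)=(2u-1)/20$ for $u\ge1$. This function is convex and increasing. Since $\varphi$ is convex and $\varphi''\ge1/10$ on $[0,2]$,
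$$\varphi(\zeta)\ge\varphi(1)+\varphi'(1)(\zeta-1)+\omega(|\zeta-1|)\quad\text{for all }\zeta\in\mathbb R.$$
As $\varphi'(1)<0$, Jensen's inequality gives
$$\mathcal L_\pi(w)\ge\varphi(1)+\omega\Big(\sum_ip_i|\zeta_i-1|\Big).\tag{1}$$

**Step 2: a good student.** Let $\kappa=(2M/K)\lfloor K/(2M)\rfloor\in[1-2M/K,1]$. The function
$$-\kappa+\frac{2\kappa}\rho|t-t_1|+\frac{4\kappa}\rho\sum_{i=2}^M(-1)^{i+1}(t-t_i)_+$$
has margin $\kappa$ at every atom. It consists of an output bias and $2M$ ramps of absolute slope $2\kappa/\rho=R^2\lfloor K/(2M)\rfloor$, so it uses at most $K$ neurons. Since $|\varphi'|\le1/2$ on $[0,1]$,
$$\min\mathcal L_\pi\le\varphi(\kappa)\le\varphi(1)+M/K.\tag{2}$$

**Step 3: many atoms are dropped.** Let $r\in[0,r_0]$, let $q\in Q_k(p,r)$, and let $T$ be the support of $q$. The non-fractional indices of $T$ have total weight at most $r$, and every weight is at most $1/M$. So the complement of $T$ has weight at least $\varepsilon-k/M$, and it contains at least $\varepsilon M-k$ indices. Therefore
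$$|T|\le M+2-\varepsilon M+k\le(1-3\varepsilon/4)M.$$

**Step 4: the pruned student.** Let $w$ minimize $\mathcal L_{\pi_q}$, and put $\Sigma=\sum_{i\in T}|\zeta_i|$. The piecewise linear interpolant of $\psi_w$ at the points $(t_i)_{i\in T}$ is the sum of $|T|-1$ ramps and a constant of absolute value at most $\Sigma$.

The slopes of the interpolant have total absolute value at most $2\Sigma/\rho$. The ramp coefficients are successive differences of these slopes, so their total absolute value is at most $4\Sigma/\rho$. The interpolant therefore needs at most
$$\frac{4\Sigma}{\rho R^2}+\Sigma+|T|\le\Big(\frac KM+1\Big)\Sigma+M$$
neurons.

If this bound were less than $K$, one neuron would be free. With $j=\max T$, we could use it to add $y_j(t-t_j+\rho)_+$. This increases the margin at $t_j$ and changes no other margin on $T$, which contradicts the optimality of $w$. Hence
$$\Sigma\ge M\,\frac{K-M}{K+M}\ge M(1-2M/K)\ge(1-\varepsilon/4)M.$$
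Together with Step 3, this gives
$$\sum_ip_i|\zeta_i-1|\ge\frac{\Sigma-|T|}{4M}\ge\frac\varepsilon8.$$
By (1) and (2),
$$\operatorname{gap}(\pi,\pi_q)\ge\frac{\varepsilon^2}{1280}-\frac MK>\frac{\varepsilon^2}{3000}.$$
Theorem 1(a) with $I=[0,r_0]$ concludes the proof. ∎

### A.4 Proof of Theorem 3

We construct a template whose labels are almost uncorrelated with every network, and show that every admissible pruning creates a much larger correlation. Again write $\psi_w(t)=h_w(te_1)$.

**Step 1: the functions $\psi_w$ span an infinite-dimensional space.** Let $H$ be the number of hidden layers. Set $v_0(t)=t$ and $v_j=\sigma(a_jv_{j-1}+b_j)$. Let $E_j$ be the span of all the functions $v_j$ with coefficients in $[-R,R]$. The span of the $\psi_w$ contains $E_H$.

If $E_j$ is finite-dimensional, it is closed under pointwise limits. Differentiating in $a_j$ at $0$, with $\sigma'(b_j)\ne0$, then gives $E_{j-1}\subset E_j$. So if $E_H$ were finite-dimensional, $E_1$ would be too. Repeated differentiation in $a_1$ at $0$ would put $t^l\sigma^{(l)}(b_1)$ in $E_1$ for every $l$ and $b_1$. No derivative of $\sigma$ vanishes identically on $[-R,R]$, so $E_1$ would contain all monomials, a contradiction.

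We can thus fix linearly independent functions $\psi_{w_0},\dots,\psi_{w_k}$. They are analytic, so their Wronskian is nonzero at some $t_*\in(0,1)$. Consequently they have linear combinations $\phi_0,\dots,\phi_k$ with
$$\phi_j(t_*+t)=t^j+O(|t|^{k+1}).\tag{3}$$

**Step 2: the template.** Let $N=4k+2$, and let $u_1,\dots,u_N$ be real numbers that are algebraically independent over $\mathbb Q$. Define
$$c_i=\prod_{l\ne i}(u_i-u_l)^{-1},\qquad p_i=\frac{|c_i|}{\sum_l|c_l|},\qquad y_i=\operatorname{sign}c_i.$$
For small $\tau>0$, put $t_i=t_*+\tau u_i\in[0,1]$ and $z_i=(t_ie_1,y_i)$. For smooth $\chi$, the mean value theorem for divided differences gives
$$\sum_ic_i\chi(u_i)=\frac{\chi^{(N-1)}(u)}{(N-1)!}\quad\text{for some }u\in[\min_iu_i,\max_iu_i].\tag{4}$$
The set $Q=\bigcup_{r\in[0,r_0]}Q_k(p,r)$ is compact and does not depend on $\tau$.

**Step 3: pruning leaves a nonzero moment.** For $q\in Q$, put $M_j(q)=\sum_iq_iy_iu_i^j$. We claim that $M_0(q),\dots,M_k(q)$ are not all zero.

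Suppose they are, with $q\in Q_k(p,r)$ and $r\le r_0$. Choose a set $F$ of $k$ indices that contains the fractional ones, and let $T=\{i\notin F:q_i>0\}$. On $T$ we have $rq_i=p_i$. There are three cases.

- If $T=\emptyset$, then $q$ is supported on $F$. Invertibility of the Vandermonde matrix gives $q=0$, which is impossible.
- If $T=[N]\setminus F$, then $p-rq$ is supported on $F$. Its moments $M_0,\dots,M_k$ vanish, because those of $p$ vanish by (4). Hence $p=rq$, which contradicts $r<1$.
- Otherwise $r>0$. Testing against the degree-$k$ polynomial $\prod_{l\in F}(u-u_l)$ gives
$$\sum_{i\in T}\ \prod_{l\notin F\cup\{i\}}(u_i-u_l)^{-1}=0.$$
Choose $i\in T$ and $l\notin F\cup T$. As a rational function of $u_1,\dots,u_N$, exactly one summand has a pole along $u_i=u_l$. The left side is therefore a nonzero rational function over $\mathbb Q$, which contradicts algebraic independence.

This proves the claim. By compactness, $\max_{j\le k}|M_j(q)|$ is bounded away from zero on $Q$.

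**Step 4: the pruned optimum.** Below, $c$ and $C$ denote positive constants that do not depend on $\tau$, $q$ or $w$, and $\tau$ is small. By (3),
$$\sum_iq_iy_i\phi_j(t_i)=\tau^jM_j(q)+O(\tau^{k+1}).$$
So, for every $q\in Q$, some $\psi\in\{\psi_{w_0},\dots,\psi_{w_k}\}$ satisfies $|\sum_iq_iy_i\psi(t_i)|\ge c\tau^k$.

For $|s|\le1$, the function $s\psi$ is realized by scaling the output layer. Its loss under $\pi_q$ is at most
$$\varphi(0)+s\varphi'(0)\sum_iq_iy_i\psi(t_i)+Cs^2.$$
Taking $s$ to be a small multiple of $\tau^k$, with the appropriate sign, gives
$$\min\mathcal L_{\pi_q}\le\varphi(0)-c\tau^{2k}.\tag{5}$$

**Step 5: the original optimum.** The derivative $\psi_w^{(N-1)}(t)$ is bounded on $[0,1]\times\mathcal W$. By (4), $|\sum_ip_iy_i\psi_w(t_i)|\le C\tau^{4k+1}$ for every $w$. The outputs lie in a compact interval, on which $\varphi''$ is bounded away from zero. Hence
$$\mathcal L_\pi(w)\ge\varphi(0)-C\tau^{4k+1}+c\sum_ip_i\psi_w(t_i)^2.$$
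The zero function is realizable, so a minimizer $w$ of $\mathcal L_\pi$ has $\mathcal L_\pi(w)\le\varphi(0)$. It therefore satisfies $\max_i|\psi_w(t_i)|\le C\tau^{2k+1/2}$, and
$$\mathcal L_{\pi_q}(w)\ge\varphi(0)-C\tau^{2k+1/2}.$$
For small enough $\tau$, this exceeds the bound in (5) for all $q\in Q$. The two sets of minimizers are then disjoint, and Corollary 1 applies. ∎

### A.5 Proof of Theorem 4

If (H0) fails, one parameter minimizes every $\mathcal L_\nu$, so all gaps vanish.

Assume (H0). By compactness, finitely many points $z_1,\dots,z_N$ have no common minimizer. Choose such a family that is minimal for inclusion, so that $N\ge2$. Put $f_i=f(z_i,\cdot)-\min_wf(z_i,w)$. Then $\kappa=\min_w\sum_if_i(w)$ is positive, while every proper subfamily of the $f_i$ has a common zero.

Let $\mathcal K$ be the closed set of triples $(p,r,q)$ such that $rq_i\le p_i$ for all $i$, and $q_j(p_i-rq_i)=0$ for all $i<j$. It describes keeping the atoms in the order $1,\dots,N$.

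**Step 1: weights for a given order.** We find positive weights $p$ such that $\mathcal L_\pi$ and $\mathcal L_{\pi_q}$ have no common minimizer whenever $(p,r,q)\in\mathcal K$ and $r\le r_0$.

*Case $N=2$.* The function $V(t)=\min_w[(1-t)f_1(w)+tf_2(w)]$ is continuous and concave on $[0,1]$. It satisfies $V(0)=V(1)=0<V(1/2)$. For $t\in(0,1)$, let $a(t)=(1-(1-t)/r_0)_+$, so that $a(t)<t$.

Every point of $(0,1)$ lies in some interval $(a(t),t)$. If $V$ were affine on all these intervals, it would be affine on $[0,1]$. We can therefore choose $t$ such that $V$ is not affine on $[a(t),t]$, and we set $p=(1-t,t)$.

An admissible $q=(1-t',t')$ has $t'=0$ or $r(1-t')=1-t$, so $t'\le a(t)$. A common minimizer would give an affine upper bound on $V$ that touches $V$ at both $t'$ and $t$. By concavity, $V$ would be affine on $[t',t]$, a contradiction.

*Case $N\ge3$.* Set $p_N=(1-r_0)/2$ and $p_1=\delta\le1/4$, and share the remaining mass equally among the other atoms. An admissible $q$ has $q_1>0$. It also has $q_N=0$, since otherwise $r\ge1-p_N>r_0$. As $f_1,\dots,f_{N-1}$ have a common zero, every minimizer $w$ of $\mathcal L_{\pi_q}$ has $f_1(w)=0$. It follows that
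$$\sum_ip_if_i(w)\ge\kappa\min_{i\ge2}p_i,$$
and the right side is bounded away from zero as $\delta\to0$. A common zero of $f_2,\dots,f_N$ gives a value of at most $\delta\max f_1$. For small $\delta$, the parameter $w$ therefore does not minimize $\mathcal L_\pi$.

**Step 2: constants.** Carry out Step 1 for each of the $N!$ orders of the points. By Lemma 1 and compactness, all the resulting gaps exceed one constant $c>0$. Apply Lemma 2 to each order with $I=[0,r_0]$ and $\gamma=c$, and let $\eta$ be the smallest radius obtained.

**Step 3: cells for a given score.** The image of $\lambda_{|B(z_i,\eta)}$ under the score $g$ is nonzero and atomless, so its support is infinite. Choose distinct points in these $N$ supports, and disjoint open intervals $J_i$ around them. The cells $V_i=B(z_i,\eta)\cap g^{-1}(J_i)$ are disjoint and have positive measure.

The algorithm exhausts the cells in the order of the intervals. Relabel them in that order, and use the corresponding weights from Step 1. Almost surely there are no ties, and every output has its profile in $\mathcal K$. Lemma 2 and the Borel–Cantelli lemma conclude the proof. ∎

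### A.6 Proof of Theorem 5

Minimizers are unique, so by Theorem 1(b) it suffices to bound $\Phi_k(r)$. For a template $\pi$ with minimizer $w^*$, put $v_i=\nabla_wf(z_i,w^*)$. Then $\sum_ip_iv_i=0$.

The distance from $w^*$ to the minimizer of $\mathcal L_{\pi_q}$ lies between $\|\sum_iq_iv_i\|/\beta$ and $\|\sum_iq_iv_i\|/\alpha$. Consequently
$$\frac\alpha{2\beta^2}\Big\|\sum_iq_iv_i\Big\|^2\le\operatorname{gap}(\pi,\pi_q)\le\frac\beta{2\alpha^2}\Big\|\sum_iq_iv_i\Big\|^2.\tag{6}$$

**Lower bound.** We may assume $k\le d$. Let $N=\min(2k,d+1)$. Choose points $z_i$ whose gradients at $w_0$ have norm $b$ and form a centered regular simplex with $N$ vertices. With $p_i=1/N$, we have $w^*=w_0$.

A non-fractional index has $q_i\in\{0,1/(rN)\}$, so $|q_i-1/N|\ge(1-r)/N$. Hence, for $q\in Q_k(p,r)$,
$$\Big\|\sum_iq_iv_i\Big\|^2=\frac{b^2N}{N-1}\sum_i\Big(q_i-\frac1N\Big)^2\ge b^2(1-r)^2\,\frac{N-k}{N^2}\ge\frac{b^2\Lambda}4.$$
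The lower bound follows from (6).

**Upper bound.** We use the balancing and pivotal rounding steps of Deville and Tillé (1998, 2004). Let $s=\min(r,1-r)$. The polytope
$$\Big\{a:\ 0\le a_i\le p_i,\quad\sum_ia_i=s,\quad\sum_ia_iv_i=0\Big\}$$
contains $sp$. Start from one of its vertices. It has at most $d+1$ *free* coordinates, meaning those with $0<a_i<p_i$.

While there are $j>k$ free coordinates, take the two smallest, $a_i$ and $a_l$. Their sum is at most $2s/j$, so $a_ia_l\le s^2/j^2$. Put
$$u=\min(p_i-a_i,a_l),\qquad u'=\min(a_i,p_l-a_l).$$
Replace $(a_i,a_l)$ by $(a_i+X,a_l-X)$, where $X\in\{u,-u'\}$ has conditional mean zero. Its conditional variance is $uu'\le s^2/j^2$. This step preserves the bounds and the total mass, and it lowers the number of free coordinates.

The vector $\sum_ia_iv_i$ is a martingale that starts at zero. At termination,
$$\mathbb E\Big\|\sum_ia_iv_i\Big\|^2\le4G^2s^2\sum_{j=k+1}^{d+1}\frac1{j^2}\le4G^2s^2\Big(\frac1k-\frac1{d+1}\Big)_+.$$
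Fix an outcome that satisfies this bound. Take $q=a/r$ if $r\le1/2$, and $q=(p-a)/r$ otherwise. Then $q\in Q_k(p,r)$. Since $s/r\le2(1-r)$, we get $\|\sum_iq_iv_i\|^2\le16G^2\Lambda$. The upper bound follows from (6). ∎

## Appendix B. Technical results

Say that $T\subset\{0,1\}^E$ *contains a $J$-cube*, for $J\subset E$, if some assignment of the coordinates outside $J$ has all its completions in $T$. The next lemma is the known reverse Sauer inequality (see Bollobás and Radcliffe, 1995).

**Lemma 3.** *For finite $E$, there are at most $|T|$ sets $J$ such that $T$ contains a $J$-cube.*

**Proof.** We use induction on $|E|$, the empty case being clear. Let $\mathcal J(T)$ be the family of these sets. Fix $e\in E$, and let $T_0,T_1$ be the two sections of $T$ at $e$. A member of $\mathcal J(T)$ that avoids $e$ lies in $\mathcal J(T_0)\cup\mathcal J(T_1)$. A member that contains $e$ lies in $\mathcal J(T_0)\cap\mathcal J(T_1)$ once $e$ is removed. Hence $|\mathcal J(T)|\le|\mathcal J(T_0)|+|\mathcal J(T_1)|\le|T|$. ∎

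A set $A$ *cuts* $V$ if $V\cap A$ and $V\setminus A$ are both nonempty. It *splits* $V$ if both have positive measure. The following lemma is in the spirit of the approximation theorem of Adams and Nobel (2012), which bounds the total measure of the split cells, and of the splitting ranks of Guingona and Hill (2015). We need a bound on the number of cells.

**Lemma 4.** *Let $\mathcal S$ be a countable class of Borel sets with $\Pi_{\mathcal S}(n)=O(n^k)$. Any Borel sets $U_1,\dots,U_N$ of positive measure have disjoint Borel subsets $V_i\subset U_i$ of positive measure such that each $A\in\mathcal S$ cuts at most $k$ of them.*

**Proof.** To *shrink* a family means to replace each member by a Borel subset of positive measure. Since $\lambda$ is atomless, we may first shrink the $U_i$ to make them disjoint.

We claim that any $k+1$ of them can be shrunk so that no $A\in\mathcal S$ splits all $k+1$. Suppose this fails for $U_1,\dots,U_{k+1}$. Fix an integer $s$, and choose $s$ disjoint cells of positive measure in each of these sets. Index the cells $C_e$ by $E=[k+1]\times[s]$.

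Let $T$ be the set of patterns $x\in\{0,1\}^E$ for which some $A\in\mathcal S$ contains $C_e$ whenever $x_e=1$, and is disjoint from $C_e$ whenever $x_e=0$. Shrinking the cells can only enlarge $T$. Shrink them so that $|T|$ is maximal. Any further shrinking then leaves $T$ unchanged.

Let $J\subset E$ select one cell in each $U_i$. By our supposition, some $A\in\mathcal S$ splits every $C_e$ with $e\in J$. For $e\notin J$, fix one of $C_e\cap A$ and $C_e\setminus A$ that has positive measure. For $e\in J$, either choice has positive measure. Each combination of choices is a shrinking on which $A$ realizes the corresponding pattern. By maximality all these patterns belong to $T$, so $T$ contains a $J$-cube.

There are $s^{k+1}$ such sets $J$. Lemma 3, and a choice of one point in each cell, give
$$\Pi_{\mathcal S}\big((k+1)s\big)\ge|T|\ge s^{k+1}.$$
This is impossible for large $s$, which proves the claim.

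Apply the claim in turn to every set of $k+1$ indices. Its conclusion survives later shrinking, so in the end each $A\in\mathcal S$ splits at most $k$ of the resulting sets $V_i$. Finally, remove from each $V_i$ all the null sets of the form $V_i\cap A$ or $V_i\setminus A$ with $A\in\mathcal S$. There are countably many, so the measure is unchanged. A set that did not split $V_i$ now does not cut it. ∎
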